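\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}

\begin{center}
{\LARGE\bf Fully Distributed Consensus of Unstable Linear\\[5pt]
Agents over Time-Varying Directed Graphs\\[5pt]
with an Unknown Uniform Root}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.8cm

{\noindent\small{\bf Abstract}:
This paper studies leaderless consensus of identical, stabilizable and
detectable linear agents that measure only relative outputs. The
communication graph is directed, has bounded measurable weights, and may
be disconnected at every instant. We assume Moreau's condition: one
unknown node reaches all others, with uniformly positive accumulated
weights, in every time window of some unknown length. An adaptive dynamic
protocol, designed from the agent model alone, is shown to achieve
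exponential consensus with bounded gains, however unstable the agents are.
The decay rate does not depend on the graph, and the consensus error is
input-to-state stable with respect to disturbances and output noise. The
protocol requires the agents to hold distinct real numbers, which can be
drawn at random, and to broadcast six auxiliary scalars without error.
We also show that, for exponentially unstable agents and long enough
windows, no deterministic protocol has this robustness if the root may
change from one window to the next.

\vskip 0.2cm
\noindent{\bf Keywords}: Multi-agent system, consensus, adaptive control,
relative output, joint connectivity.}

\section{Introduction}

A group of agents reaches consensus when local interactions drive all
their states to a common trajectory. Many cooperative tasks, from
formation keeping to distributed estimation, rest on this property. For
single integrators, the role of the communication graph is well
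understood \cite{jlm,om,moreau,rb}. In particular, the graph never has to
be connected. It is enough that one node reaches all others over each time
window of a fixed length \cite{moreau}. We call such a node a uniform root.

This paper is concerned with agents having general linear dynamics. For
them, suitable coupling gains usually depend on the whole graph. Li, Liu,
Ren and Xie \cite{li} removed this dependence by adapting the coupling
weights. Their main theorem gives consensus of stabilizable and detectable
agents, from relative outputs, on every undirected connected graph. It
extends to switching undirected graphs that are connected at all times.
Fully distributed protocols for fixed directed graphs were later obtained
with state feedback in \cite{lwdr} and with output feedback in \cite{lv}.

Graphs that are connected only over time windows are harder, because
unstable agents drift apart while they are out of contact. The protocols
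in \cite{ss,sh} are designed for agents without exponentially unstable
modes. Such modes are admitted in \cite{wzf} and, with a leader, in the
recent work \cite{clh}. Both use relative states, undirected links among
the controlled agents, and gains chosen from network data, and both
require the instability to lie below a threshold set by the graph.
Unstable leaders are tracked in \cite{xu} when complete paths from the
leader are available for a positive fraction of time. Arbitrarily unstable
discrete-time plants are estimated in \cite{mitra} over jointly strongly
connected graphs, after a centralized design stage. In these last two
works the sources of the reference information are designated in advance.

In this paper, we extend the consensus result of \cite{li} to every
time-varying directed graph that has bounded weights and a uniform root.
No leader, dwell time, or bound on the instability is assumed. The agents
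know neither the root, nor the window length, nor the size of the network,
and the root may itself be influenced by the other agents. The conclusion
is also stronger than in \cite{li}. Convergence is exponential, at any
prescribed rate allowed by the uncontrollable and unobservable modes.
Bounded disturbances and output noise cause bounded errors and do not
affect the gains. We know of no earlier protocol with these properties on
this class of graphs. The price is a new protocol, in which the agents
hold pairwise distinct real numbers and broadcast six additional scalars
without error.

We also examine how far the graph assumption can be relaxed. For
undirected unweighted switching graphs with a dwell time, it is necessary
for our robustness estimate unless the agents are already stable. For
directed graphs, one might hope to let the root change between windows, as
is possible for integrators \cite{rb}. For exponentially unstable agents
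and long enough windows, we show that an arbitrarily small disturbance
then defeats every deterministic protocol.

Several ingredients come from earlier work. The observer-type structure is
that of \cite{li,ss}. The gain equation is a networked version of the
Kalman-like observer with forgetting \cite{bbh}, and weighting neighbors by
the quality of their information is the principle of \cite{bc,mitra}.
Electing a reliably heard process by lengthening timeouts is an idea from
distributed computing \cite{ct,adft}. Scanning candidates with a monotone
parameter goes back to universal adaptive control \cite{mart}. Our
impossibility proof adapts the two-agent argument behind the contraction
bound $1/3$ in \cite{fns}. The main new step is a differential equation,
of dimension five per agent, that singles out one uniform root
(Lemma~2). We then show that this root can anchor the network while it
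remains coupled to the other agents.

Section 2 collects notation and a graph lemma. Section 3 presents the
protocol and the main theorem. Section 4 treats the limits of the graph
assumption. An example is worked out in Section 5, and Section 6 closes
the paper.

\section{Notation and Graph Theory}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and
$[x]_+=\max\{x,0\}$. Inequalities between symmetric matrices refer to
definiteness. Differential equations are understood in the sense of
Carath\'eodory. The maximum of finitely many absolutely continuous
functions is absolutely continuous, and at almost every time its
derivative equals that of each function attaining it. This fact is used
without further comment.

The graph $\mathcal G(t)$ has nodes $1,\dots,N$, with $N\ge2$, and bounded
measurable weights $a_{ij}(t)\ge0$, with $a_{ii}=0$. If $a_{ij}(t)>0$, the
edge $(j,i)$ is present, $j$ is a neighbor of $i$, and information passes
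from $j$ to $i$.

A node $r$ is a \emph{uniform root} if there are $T,\delta>0$ with the
following property. For every $t\ge0$ and every nonempty set $U$ of nodes
with $r\notin U$, there are $i\in U$ and $j\notin U$ such that
\begin{equation}\label{root}
\int_t^{t+T}a_{ij}(\tau)\,d\tau\ge\delta .
\end{equation}
Equivalently, for each $t$, the edges satisfying \eqref{root} contain a
directed spanning tree rooted at $r$. The following is the condition of
Moreau \cite{moreau}.

\medskip
{\bf Assumption 1}. The graph $\mathcal G(\cdot)$ has a uniform root.
\medskip

For a fixed graph, this says that there is a directed spanning tree. For
undirected graphs, it is uniform joint connectivity. It covers all the
graphs considered in \cite{li}.

Each agent can normalize its incoming weights as
$$\alpha_{ij}=\frac{a_{ij}}{1+\sum_{k}a_{ik}},\qquad\text{so that}\qquad
\sum_j\alpha_{ij}\le1 .$$
As the $a_{ij}$ are bounded, replacing them by $\alpha_{ij}$ in
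\eqref{root} changes only $\delta$. In Sections 2 and 3, the constants of
a uniform root refer to $\alpha_{ij}$. Let $\mathcal L(t)$ be the Laplacian
given by $(\mathcal L\xi)_i=\sum_j\alpha_{ij}(\xi_i-\xi_j)$, and let
$\Phi(t,\tau)$ be the transition matrix of $\dot\xi=-\mathcal L\xi$. For
$t\ge\tau$, its entries are nonnegative and its rows sum to one.

\medskip
{\bf Lemma 1}. Let $r$ be a uniform root with constants $T,\delta$, and
put $D=NT$.

(1) Let $\xi_1,\dots,\xi_N$ be nonnegative functions on $[\tau,\infty)$,
$\tau\ge0$, and let $\eta>0$. Suppose that, for all $t\ge\tau$, we have
$\xi_i(t+T)\ge\eta\,\xi_j(t)$ whenever $j=i$ or
$\int_t^{t+T}\alpha_{ij}\ge\delta$. Then
$\xi_i(\tau+D)\ge\eta^N\xi_r(\tau)$ for all $i$.

(2) There is $\epsilon\in(0,1)$ such that $\Phi_{ir}(t,\tau)\ge\epsilon$
for all $i$, all $\tau\ge0$ and all $t\ge\tau+D$.

\medskip
{\bf Proof.} (1) The sets
$U_k=\{i:\xi_i(\tau+kT)<\eta^k\xi_r(\tau)\}$ satisfy
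$U_{k+1}\subseteq U_k$ and do not contain $r$. If $U_k$ is nonempty,
\eqref{root} provides a node of $U_k$ that is not in $U_{k+1}$. Hence
$U_N$ is empty.

(2) The functions $\xi_i(t)=\Phi_{ir}(t,\tau)$ satisfy
$\dot\xi_i\ge-\xi_i+\sum_j\alpha_{ij}\xi_j$. Thus each $\ee^t\xi_i(t)$ is
nondecreasing, and
$$\xi_i(t+T)\ge\ee^{-T}\Big(\xi_i(t)+\sum_j\xi_j(t)\int_t^{t+T}\alpha_{ij}\Big).$$
Part (1) with $\eta=\ee^{-T}\min\{1,\delta\}$ proves the claim at
$t=\tau+D$. It persists afterwards because $\Phi(t,\tau+D)$ is stochastic.
\done

\section{Consensus with Uniformly Rooted Communication Graphs}

The agents obey
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i+\omega_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
with state $x_i\in\R^n$, input $u_i$ and disturbance $\omega_i$. Agent $i$
knows its incoming weights and, while $j$ is its neighbor, measures
$y_{ij}=y_i-y_j+\nu_{ij}$. The signals $\omega_i$ and $\nu_{ij}$ are
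measurable and locally bounded. They vanish in the setting of \cite{li}.

Let $(A,B,C)$ be stabilizable and detectable. We take $C\ne0$, since
otherwise $A$ is Hurwitz and no control is needed. In suitable coordinates,
$$A=\begin{bmatrix}A_1&0\\A_{21}&A_2\end{bmatrix},\qquad
C=\begin{bmatrix}C_1&0\end{bmatrix},$$
where $(A_1,C_1)$ is observable and $A_2$ is Hurwitz or absent. Put
$E=[I\ \ 0]^\top$, $a_0=\|A_1\|$ and $b_0=\|C_1\|^2$.

We propose the protocol
\begin{equation}\label{prot}
\begin{aligned}
\dot v_i&=(A+BF)v_i-EQ_i^{-1}C_1^\top\sum_{j}\alpha_{ij}c_j
 \big[C(v_i-v_j)-y_{ij}\big],\\
\dot Q_i&=-\mu Q_i-A_1^\top Q_i-Q_iA_1
 +\sum_j\alpha_{ij}c_j\,C_1^\top C_1+\rho_iI,\\
u_i&=Fv_i,\qquad c_i=\lambda_{\min}(Q_i),
\end{aligned}
\end{equation}
where $v_i(0)\in\R^n$ is arbitrary, $Q_i(0)>0$, and $F$ and $\mu$ are design
parameters. The coupling weight $c_j$ expresses how much agent $j$ should
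be trusted. It decays unless it is renewed by the neighbors of $j$ or by
the signal $\rho_j\in[0,1]$. We want $\rho_j$ to persist at exactly one
agent, and this agent must be a uniform root.

To this end, let agent $i$ hold a constant $\theta_i\in[0,1)$.

\medskip
{\bf Assumption 2}. The numbers $\theta_1,\dots,\theta_N$ are pairwise
distinct.
\medskip

This holds with probability one if the agents draw their numbers
independently and uniformly. So it requires no coordination.

Cover $[0,\infty)$ by the intervals $J_k=[k^2,(k+1)^2]$, $k=0,1,\dots$.
Say that agent $i$ \emph{owns} $J_k$ if $[\sqrt k,\sqrt{k+1})$ contains a
point of $\theta_i+\mathbf Z$. Every agent owns infinitely many intervals.
Since $\sqrt{k+1}-\sqrt k\to0$, Assumption 2 implies that $J_k$ has at most
one owner for all large $k$. Define
$$\beta_i(d)=\begin{cases}
\min\{d-k^2,\,(k+1)^2-d\},& d\in J_k\text{ for some $J_k$ owned by } i,\\
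0,&\text{otherwise},\end{cases}$$
and $\sigma_i(d)=\exp(\beta_i(d)-d-1)$. The function $\beta_i$ is
1-Lipschitz and vanishes at $0$. Hence $\sigma_i$ is nonincreasing, with
values in $(0,1)$. Finally, let
$$\phi_i=[1,\ \theta_i,\ \theta_i^2]^\top,\qquad
\psi_i=[\theta_i^2,\ -2\theta_i,\ 1]^\top,\qquad\text{so that}\qquad
\psi_i^\top\phi_j=(\theta_i-\theta_j)^2 .$$
The adaptive law is
\begin{equation}\label{law}
\begin{aligned}
\dot s_i&=-s_i+\sum_j\alpha_{ij}(s_j-s_i)+\sigma_i(d_i),\\
\dot p_i&=-p_i+\sum_j\alpha_{ij}(p_j-p_i)+\rho_i\phi_i,\\
\dot d_i&=\big[1-s_i\ee^{d_i}\big]_++\rho_i\,|\psi_i^\top p_i|
 +\sum_j\alpha_{ij}[d_j-d_i]_+,\\
\rho_i&=\min\{1,\beta_i(d_i)\},
\end{aligned}
\end{equation}
with $s_i(0)\ge0$, $d_i(0)\ge0$ and arbitrary $p_i(0)\in\R^3$.

An agent acts as a candidate while $d_i$ lies inside an interval that it
owns. The first term of $\dot d_i$ moves the search on when no candidate is
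heard strongly enough. The second moves on a candidate that hears a rival.
The third makes each agent keep up with its neighbors.

Our aim is to choose $F$ and $\mu$ from $(A,B,C)$ alone so that
$$X(t)=\max_{i,j}\|x_i(t)-x_j(t)\|+\max_i\|v_i(t)\|$$
decays exponentially when $\omega_i$ and $\nu_{ij}$ vanish.

\subsection{Convergence of the Adaptive Law \eqref{law}}

The next lemma shows that the search ends with a single candidate.

\medskip
{\bf Lemma 2}. Under Assumptions 1 and 2, the solution of \eqref{law}
exists and is bounded on $[0,\infty)$, and each $d_i$ is nondecreasing and
has a finite limit. Moreover, there is a uniform root $\ell$ such that
$\rho_\ell(t)\to1$ and $\rho_i(t)\to0$ for all $i\ne\ell$.

\medskip
{\bf Proof.} Fix a uniform root $r$, and take $D$ and $\epsilon$ from
Lemma~1. Write $\bar d=\max_id_i$ and $\underline d=\min_id_i$.

\emph{Step 1: preliminary estimates.} The right-hand side of \eqref{law}
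is locally Lipschitz in the state, and each $d_i$ is nondecreasing. The
vector $(s_i)_i$ and each component of $(p_i)_i$ satisfy an equation
$\dot\xi=-\xi-\mathcal L\xi+f$ with bounded $f$, whose solution is
\begin{equation}\label{voc}
\xi(t)=\ee^{-(t-t')}\Phi(t,t')\xi(t')
+\int_{t'}^t\ee^{-(t-\tau)}\Phi(t,\tau)f(\tau)\,d\tau .
\end{equation}
Thus $s_i\ge0$, and $s_i$ and $p_i$ are bounded. Let $m$ be a bound on all
the $|\psi_j^\top p_i|$. The last term of $\dot d_i$ vanishes when
$d_i=\bar d$, so $\dot{\bar d}\le1+m$. The solution is therefore global.

For $t\ge D+1$, keep in \eqref{voc} only the contribution of node $r$
during $[t-D-1,t-D]$. Since $\sigma_r$ is nonincreasing, Lemma 1 gives
\begin{equation}\label{slow}
s_i(t)\ge\epsilon\,\ee^{-D-1}\sigma_r(\bar d(t)),\qquad i=1,\dots,N.
\end{equation}
Also, $d=(d_i)_i$ satisfies $\dot d\ge-\mathcal Ld$ entrywise. Hence
$d(t+D)\ge\Phi(t+D,t)d(t)$, and
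\begin{equation}\label{catch}
\underline d(t+D)\ge\epsilon\,d_r(t)+(1-\epsilon)\,\underline d(t).
\end{equation}

\emph{Step 2: $\bar d$ is bounded.} Suppose it is not. There are
arbitrarily large $k\ge2$ such that $r$ is the only owner of $J_k$,
$$k^2>\bar d(D+1),\qquad\text{and}\qquad\epsilon\,\ee^{k/2-D-2}\ge1 .$$
For such a $k$, let $t_1<t_3$ be the first times at which $\bar d$ equals
$k^2+k/2$ and $k^2+k$, respectively. On $[t_1,t_3]$ we have
$\beta_r(\bar d)\ge k/2$, so \eqref{slow} gives $s_i\ee^{\bar d}\ge1$.
For an agent with $d_i=\bar d$, the first and third terms of $\dot d_i$
therefore vanish. So does the second, unless $i=r$. It follows that there
is a first time $t_2\in[t_1,t_3]$ with $d_r(t_2)=\bar d(t_2)$, and that
\begin{equation}\label{push}
\frac k2\le\int_{t_2}^{t_3}|\psi_r^\top p_r|\,dt .
\end{equation}

From $t_2$ on, $d_r\ge k^2+1$. Iterating \eqref{catch} $\kappa$ times, with
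$\kappa=\lceil\epsilon^{-1}\ln(k^2+1)\rceil$, yields
$$k^2+1-\underline d(t_2+\kappa D)\le(1-\epsilon)^\kappa(k^2+1)\le1 .$$
Thus, on the possibly empty interval $[t_2+\kappa D,t_3]$, every $d_i$ lies
in $J_k$, and $\rho_i=0$ for $i\ne r$. Because $\psi_r^\top\phi_r=0$, the
vector $(\psi_r^\top p_i)_i$ solves $\dot\xi=-\xi-\mathcal L\xi$ on this
interval. There, \eqref{voc} gives
$|\psi_r^\top p_r(t)|\le m\,\ee^{-(t-t_2-\kappa D)}$. By \eqref{push},
$$k/2\le m(\kappa D+1).$$
This is false for large $k$, since $\kappa=O(\ln k)$. Hence each $d_i$ has
a finite limit $d_i^*$. Letting $t\to\infty$ in \eqref{catch} shows that
$d_i^*\ge d_r^*$ for all $i$.

\emph{Step 3: exactly one candidate remains.} The first two terms of
$\dot d_i$ are nonnegative and integrable. They are also Lipschitz in $t$,
because the states of \eqref{law} and their derivatives are bounded. By
Barbalat's lemma they tend to zero. Put
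$$b=\ee^{-d_r^*},\quad \sigma_j^*=\sigma_j(d_j^*),\quad
\rho_j^*=\min\{1,\beta_j(d_j^*)\},\quad S=\{j:\rho_j^*>0\}.$$
We obtain
\begin{equation}\label{barb}
\liminf_{t\to\infty}s_r(t)\ge b,\qquad
\psi_i^\top p_i(t)\to0\quad\text{for } i\in S .
\end{equation}
Define $g_{ij}(t)=\int_0^t\ee^{-(t-\tau)}\Phi_{ij}(t,\tau)\,d\tau$. Then
$g_{ij}\ge0$ and $\sum_jg_{ij}\le1$. The inputs in \eqref{voc} converge, so
\begin{equation}\label{asym}
s_r=\sum_j\sigma_j^*g_{rj}+o(1),\qquad
\psi_i^\top p_i=\sum_{j\in S}(\theta_i-\theta_j)^2\rho_j^*g_{ij}+o(1).
\end{equation}
Moreover, $\Phi_{ij}(t+D,\tau)\ge\Phi_{ir}(t+D,t)\Phi_{rj}(t,\tau)$ for
$\tau\le t$, which gives
\begin{equation}\label{relay}
g_{ij}(t+D)\ge\epsilon\,\ee^{-D}g_{rj}(t)\qquad\text{for all } i,j .
\end{equation}

For $j\notin S$ we have $\sigma_j^*=\ee^{-d_j^*-1}\le b/2$, while
$\sigma_j^*\le1$ for all $j$. The first relations in \eqref{barb} and
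\eqref{asym} therefore imply
\begin{equation}\label{joint}
\liminf_{t\to\infty}\sum_{j\in S}g_{rj}(t)\ge b/2 .
\end{equation}
In particular, $S$ is nonempty. Suppose that it has two or more elements.
Given $j\in S$, choose $i\in S\setminus\{j\}$. The second relations in
\eqref{barb} and \eqref{asym}, together with Assumption 2, give
$g_{ij}\to0$. Then $g_{rj}\to0$ by \eqref{relay}. As $j\in S$ was arbitrary,
this contradicts \eqref{joint}.

Hence $S=\{\ell\}$ for some $\ell$. By \eqref{barb} and \eqref{asym}, some
$\sigma_j^*$ is at least $b$, and this can only be $\sigma_\ell^*$. Thus
$\beta_\ell(d_\ell^*)\ge1+d_\ell^*-d_r^*\ge1$, and $\rho_\ell^*=1$.

\emph{Step 4: $\ell$ is a uniform root.} By \eqref{relay} and
\eqref{joint}, there are $\gamma,t_0>0$ such that $g_{i\ell}(t)\ge2\gamma$
for all $i$ and all $t\ge t_0$. For $i\ne\ell$,
$$\dot g_{i\ell}=-g_{i\ell}+\sum_j\alpha_{ij}(g_{j\ell}-g_{i\ell}).$$
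Let $U$ be a nonempty set with $\ell\notin U$, and put
$g_U=\max_{i\in U}g_{i\ell}$. Since $0\le g_{j\ell}\le1$, we have
$\dot g_U\le-g_U+\sum_{i\in U,\,j\notin U}\alpha_{ij}$. Choose
$T_1\ge t_0$ with $\ee^{-T_1}\le\gamma$. For every $t\ge0$,
$$2\gamma\le g_U(t+T_1)\le\gamma
+\sum_{i\in U,\,j\notin U}\int_t^{t+T_1}\alpha_{ij}.$$
So $\ell$ is a uniform root with constants $T_1$ and
$\delta_1=\gamma/N^2$.
\done

We next bound the gains in \eqref{prot}. Let $\bar q=\max_i\|Q_i\|$.

\medskip
{\bf Lemma 3}. Let Assumptions 1 and 2 hold, let $\mu>6a_0+2b_0$, and let
$\ell$ be as in Lemma~2. The matrices $Q_i$ exist on $[0,\infty)$, and there
are $q_1,q_2>0$ such that $q_1I\le Q_i(t)\le q_2I$ for all $i$ and $t$. In
addition, $\bar q(t)\le2c_\ell(t)$ for all large $t$. If the graph is fixed,
each $Q_i(t)$ converges.

\medskip
{\bf Proof.} The function $\lambda_{\min}$ is 1-Lipschitz on symmetric
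matrices, so the equations for the $Q_i$ have a global solution. Put
$\mu_\pm=\mu\pm2a_0$ and $\Psi(h)=\exp(-(A_1+\frac\mu2I)h)$. For $h\ge0$,
$$\ee^{-\mu_+h}I\le\Psi(h)^\top\Psi(h)\le\ee^{-\mu_-h}I .$$
For $t\ge t'$, variation of constants gives
\begin{equation}\label{Q}
\begin{aligned}
Q_i(t)={}&\Psi(t-t')^\top Q_i(t')\Psi(t-t')\\
&+\int_{t'}^t\Psi(t-\tau)^\top
\Big[\sum_j\alpha_{ij}c_j\,C_1^\top C_1+\rho_iI\Big](\tau)\,
\Psi(t-\tau)\,d\tau .
\end{aligned}
\end{equation}
As long as all $c_j$ are nonnegative, this implies
\begin{equation}\label{cdec}
c_i(t)\ge\ee^{-\mu_+(t-t')}c_i(t').
\end{equation}
Hence no $c_i$ reaches zero, and \eqref{cdec} always holds.

Taking norms in \eqref{Q}, we get
$$\bar q(t)\le\ee^{-\mu_-t}\bar q(0)
+\int_0^t\ee^{-\mu_-(t-\tau)}\big(b_0\bar q(\tau)+1\big)\,d\tau .$$
By Gronwall's inequality, $\bar q$ is bounded and
$\limsup\bar q\le1/(\mu_--b_0)$. Since $\rho_\ell\to1$, \eqref{Q} also gives
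$\liminf c_\ell\ge1/\mu_+$. The assumption on $\mu$ says that
$\mu_+<2(\mu_--b_0)$. Therefore $\bar q\le2c_\ell$ for large $t$.

For the lower bound, let $T_1,\delta_1$ be constants for the uniform root
$\ell$. The measurable functions $f:[0,T_1]\to[0,1]$ with
$\int f\ge\delta_1$ form a weakly compact subset of $L^2$. On this set, the
matrix
$$G(f)=\int_0^{T_1}f(h)\,\Psi(h)^\top C_1^\top C_1\Psi(h)\,dh$$
is a weakly continuous function of $f$. For $x\ne0$, observability implies
that the analytic function $C_1\Psi(h)x$ has only finitely many zeros in
$[0,T_1]$. So each $G(f)$ is positive definite, and $G(f)\ge\eta_0I$ for
some $\eta_0\in(0,1]$ independent of $f$. By \eqref{Q} and \eqref{cdec},
$$c_i(t+T_1)\ge\eta\,c_j(t),\qquad\eta=\eta_0\ee^{-\mu_+T_1},$$
whenever $j=i$ or $\int_t^{t+T_1}\alpha_{ij}\ge\delta_1$. Lemma 1 now yields
$c_i(t+NT_1)\ge\eta^Nc_\ell(t)$. Each $c_i$ is thus positive and continuous,
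with a positive lower limit. This provides $q_1$.

Finally, let the graph be fixed, and put
$\Delta_h(t)=\max_i\|Q_i(t+h)-Q_i(t)\|$ for $h\ge0$. Subtracting two copies
of \eqref{Q} and applying Gronwall's inequality, we obtain
$$\Delta_h(t)\le2q_2\ee^{-(\mu_--b_0)t}
+\int_0^t\ee^{-(\mu_--b_0)(t-\tau)}
\max_i|\rho_i(\tau+h)-\rho_i(\tau)|\,d\tau .$$
The right-hand side tends to zero uniformly in $h$, so each $Q_i$ converges.
\done

\subsection{Consensus Under the Adaptive Protocol \eqref{prot}}

Split $x_i-v_i=[w_i^\top,\ z_i^\top]^\top$ according to the blocks of $A$.
With $\ell$ from Lemma~2, let $e_i=w_i-w_\ell$ and $\zeta_i=z_i-z_\ell$.
The quantity $X$ is equivalent to a norm of the collection
$(e_i,\zeta_i,v_i)_i$. When $\omega_i$ and $\nu_{ij}$ vanish, \eqref{agent}
and \eqref{prot} give
\begin{equation}\label{err}
\begin{aligned}
\dot e_i&=A_1e_i+f_i-f_\ell,\\
\dot\zeta_i&=A_2\zeta_i+A_{21}e_i,\\
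\dot v_i&=(A+BF)v_i-Ef_i,
\end{aligned}
\end{equation}
where $f_i=Q_i^{-1}C_1^\top C_1\sum_j\alpha_{ij}c_j(e_j-e_i)$.

We can now state the main result.

\medskip
{\bf Theorem 1}. Let $(A,B,C)$ be stabilizable and detectable. Choose
$\lambda>0$ and $F$ such that $A+BF+\lambda I$ and $A_2+\lambda I$ are
Hurwitz, and choose
\begin{equation}\label{mu}
\mu>6\|A_1\|+5\|C_1\|^2+2\lambda .
\end{equation}
Under Assumptions 1 and 2, the closed loop formed by \eqref{agent},
\eqref{prot} and \eqref{law} has a unique solution on $[0,\infty)$. There
is a constant $M$ such that, for all $t\ge t'\ge0$,
\begin{equation}\label{iss}
X(t)\le M\ee^{-\lambda(t-t')}X(t')
+M\int_{t'}^t\ee^{-\lambda(t-\tau)}W(\tau)\,d\tau,
\end{equation}
where $W=\max_i\|\omega_i\|+\max_{i,j}\|\nu_{ij}\|$. In particular, if
$W=0$, the agents reach consensus and all $v_i$ and $u_i$ tend to zero, at
the exponential rate $\lambda$.

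Moreover, each $d_i$ converges to a finite value. The variables $s_i$,
$p_i$, $Q_i$ and $Q_i^{-1}$ are bounded, and they converge if the graph is
fixed. These variables and $M$ do not depend on $x_i(0)$, $v_i(0)$,
$\omega_i$ or $\nu_{ij}$. They may depend on $\mathcal G(\cdot)$, on the
$\theta_i$, and on the other initial values.

\medskip
{\bf Proof.} The equations for $s_i$, $p_i$, $d_i$ and $Q_i$ do not involve
$x_j$, $v_j$, $\omega_j$ or $\nu_{jk}$. The claims about these variables
follow from Lemmas 2 and 3, once we note that, on a fixed graph, $s_i$ and
$p_i$ are states of a stable time-invariant system with convergent input.
The remaining equations are linear with bounded coefficients. They
therefore have a unique global solution.

First let $W=0$. Consider the Lyapunov function
$$V=\max_{i\ne\ell}V_i,\qquad V_i=e_i^\top Q_ie_i,$$
and note that $V_\ell=0$. By \eqref{prot} and \eqref{err},
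\begin{equation}\label{Vdot}
\begin{aligned}
\dot V_i={}&-\mu V_i+\rho_i\|e_i\|^2-2e_i^\top Q_if_\ell\\
&+\sum_j\alpha_{ij}c_j\big(\|C_1e_j\|^2-\|C_1(e_i-e_j)\|^2\big).
\end{aligned}
\end{equation}
Since $c_j\|e_j\|^2\le V_j\le V$, the sum is at most $b_0V$, and
$\rho_i\|e_i\|^2\le(\rho_i/c_i)V$.

The term with $f_\ell$ represents the influence of the other agents on the
selected root. From $e_\ell=0$ and $c_j\|e_j\|\le\sqrt{\bar qV}$, we get
$\|f_\ell\|\le b_0\sqrt{\bar qV}/c_\ell$. We also have
$\|Q_ie_i\|\le\sqrt{\bar qV}$. By Lemma 3, for large $t$,
$$2|e_i^\top Q_if_\ell|\le2b_0\frac{\bar q}{c_\ell}V\le4b_0V .$$
Applying \eqref{Vdot} to an index that attains the maximum, we obtain, for
almost all large $t$,
$$\dot V\le-\Big(\mu-5b_0-\max_{i\ne\ell}\frac{\rho_i}{c_i}\Big)V .$$
By Lemmas 2 and 3, $\rho_i/c_i\to0$ for $i\ne\ell$. In view of \eqref{mu},
there is a time $t_*$, independent of the solution of \eqref{err}, after
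which $\dot V\le-2\lambda V$. The coefficients of \eqref{err} are bounded on
$[0,t_*]$, and $q_1I\le Q_i\le q_2I$ at all times. Hence there is $M_1$ such
that every solution satisfies
$$\max_i\|e_i(t)\|\le M_1\ee^{-\lambda(t-t')}\max_i\|e_i(t')\|,
\qquad t\ge t'\ge0 .$$

The equations for $\zeta_i$ and $v_i$ are driven by uniformly bounded linear
functions of the $e_j$, and their own modes decay strictly faster than
$\ee^{-\lambda t}$. The transition matrix of \eqref{err} is therefore bounded
by $M_2\ee^{-\lambda(t-t')}$ for some $M_2$.

For general $W$, the signals $\omega_i$ and $\nu_{ij}$ enter \eqref{err}
additively, through matrices that are bounded by Lemma 3. Variation of
constants gives \eqref{iss}.
\done

{\bf Remark 1}. Admissible $\lambda$ and $F$ exist for every stabilizable
and detectable triple. If the triple is controllable and observable, any
$\lambda>0$ can be prescribed. Neither the design nor the dimension of the
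protocol depends on the network. The graph enters \eqref{iss} only through
$M$. We give no estimate of this constant, and it may be very large.

\medskip
{\bf Remark 2}. As in \cite{li}, the protocol uses relative outputs and the
signals $Cv_j$ of the neighbors. In addition, agent $j$ broadcasts $c_j$,
$s_j$, $d_j$ and the three entries of $p_j$. Errors in $Cv_j$ can be
absorbed in $\nu_{ij}$, but these six scalars are assumed to be received
exactly. The weights in \cite{li} integrate squared output errors and so
can drift under output noise. The gains here cannot, since they are driven
by the graph alone.

\medskip
{\bf Remark 3}. Leader-follower graphs are a special case. If agent 1 never
has a neighbor, it is the only possible uniform root. With $v_1(0)=0$ its
input is zero, and Theorem 1 becomes a tracking result.

\section{Limits of the Connectivity Assumption}

In this section, a \emph{protocol} is any deterministic causal rule by which
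each agent computes its input and its broadcast messages. The rule may use
the agent's identity, the time, fixed initial data, and all weights,
relative outputs and messages that the agent has obtained from its
neighbors. Memory and message size are unrestricted. We require the closed
loop to have a unique solution on $[0,\infty)$, and we take $\nu_{ij}=0$.

For undirected switching graphs with a dwell time, Assumption 1 is exact.

\medskip
{\bf Theorem 2}. Let $(A,B,C)$ be stabilizable and detectable, with $A$ not
Hurwitz. Let $\mathcal G(\cdot)$ be undirected and piecewise constant, with
weights in $\{0,1\}$ and dwell time $\tau_d>0$. Then some protocol satisfies
\eqref{iss}, for some $M,\lambda>0$, if and only if Assumption 1 holds.

\medskip
{\bf Proof.} Sufficiency follows from Theorem 1. Suppose that Assumption 1
fails. For every $T>2\tau_d$, there are then a time $t$ and a nonempty
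proper set $U$ of nodes such that $\int_t^{t+T}a_{ij}<\tau_d$ for all
$i\in U$ and $j\notin U$. By the dwell time and symmetry, no edge joins $U$
to its complement during $[t',t'']=[t+\tau_d,\,t+T-\tau_d]$.

Fix the initial states and compare two runs. The first has no disturbance.
In the second, all agents in $U$ receive a common disturbance $\omega$ on
$[t',t'']$, with $\|\omega\|\le1$. Up to $t''$, all measurements, messages
and inputs agree in the two runs. For $i\in U$ and $j\notin U$, the two
values of $x_i(t'')-x_j(t'')$ thus differ by
$\int_{t'}^{t''}\ee^{A(t''-\tau)}\omega(\tau)\,d\tau$. Since $A$ is not
Hurwitz, some entry of $\ee^{A\tau}$ is not absolutely integrable. So this
difference can be made arbitrarily large by the choice of $T$ and $\omega$.
But \eqref{iss} would bound it by $2MX(0)+M/\lambda$.
\done

For directed graphs, a weaker condition asks for a spanning tree in every
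window but lets its root vary \cite{rb}. Theorem 1 cannot be extended to
this condition by any change of protocol.

\medskip
{\bf Theorem 3}. Let $A$ have an eigenvalue with real part $a>0$, let $N=3$,
and let $h>(\ln3)/a$. For every protocol, all initial states and every
$\varepsilon>0$, there are a graph $\mathcal G(\cdot)$ and disturbances with
$\|\omega_i(t)\|\le\varepsilon$ such that:

(1) the graph has weights in $\{0,1\}$ and dwell time $h/3$, and its union
over each interval $[kh,(k+1)h)$ contains a directed spanning tree;

(2) $\sup_{t\ge0}\|x_1(t)-x_2(t)\|=\infty$.

\medskip
{\bf Proof.} Call the intervals $[kh,(k+1)h)$ rounds, and divide each into
three equal phases. We use three types of round, with the following edges.
\begin{center}
\begin{tabular}{c|ccc}
type&phase 1&phase 2&phase 3\\\hline
I&$(1,3)$&none&$(3,2)$\\
II&$(1,3)$&$(2,1)$&$(3,2)$\\
III&$(1,3)$&$(2,1)$&none
\end{tabular}
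\end{center}
Every sequence of such rounds satisfies (1).

Fix the disturbances for the moment. At the start of a round, let $P$ be
the joint history of agents 1 and 3, and let $R$ be the history of agent 2.
A history includes the states and all data received. Throughout the round,
the behavior of agent 3 depends only on $P$. During the first two phases,
that of agent 2 depends only on $R$. The histories at the end of a round of
type I, II or III therefore have the respective forms
\begin{equation}\label{three}
\big(f_0(P),\,g_1(P,R)\big),\qquad
\big(f_1(P,R),\,g_1(P,R)\big),\qquad
\big(f_1(P,R),\,g_0(R)\big),
\end{equation}
for maps $f_0,f_1,g_0,g_1$ associated with that round.

Take any finite run, and consider its continuations by $\kappa$ rounds.
Regard each continuation as a link between its two final histories. We
claim that a chain of $3^\kappa$ links joins the history of agents 1 and 3
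after $\kappa$ rounds of type I to the history of agent 2 after $\kappa$
rounds of type III. This is clear for $\kappa=0$. By \eqref{three}, one more
round replaces a link between $P$ and $R$ by the three-link chain
$$f_0(P),\quad g_1(P,R),\quad f_1(P,R),\quad g_0(R).$$
Its endpoints depend only on $P$ and only on $R$, respectively. So adjacent
chains fit together, which proves the claim. By the triangle inequality,
some continuation ends with
\begin{equation}\label{chain}
\|x_1-x_2\|\ge3^{-\kappa}\|x_1^{\mathrm I}-x_2^{\mathrm{III}}\|,
\end{equation}
where the superscripts denote final states in the two constant
continuations.

Let $\chi$ be a unit left eigenvector of $A$ for the given eigenvalue.
Choose $\xi\in\R^n$ with $\chi^*\xi\ne0$, so small that
$\omega^0(\tau)=h^{-1}\ee^{A(\tau-h)}\xi$ has norm at most $\varepsilon$ on
$[0,h]$. Apply $\omega_1=\pm\omega^0$ during the first new round, and no
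other disturbance during the $\kappa$ new rounds. In rounds of type III,
agent 2 has no neighbor, so $x_2^{\mathrm{III}}$ does not depend on the
sign. In rounds of type I, agent 1 has no neighbor, so its input does not
depend on the sign. The two values of $x_1^{\mathrm I}$ thus differ by
$2\ee^{A(\kappa-1)h}\xi$. For one of the signs, \eqref{chain} gives a
continuation ending with
$$\|x_1-x_2\|\ge3^{-\kappa}\ee^{a(\kappa-1)h}|\chi^*\xi| .$$
This tends to infinity with $\kappa$, because $\ee^{ah}>3$. Every finite run
can therefore be continued until $\|x_1-x_2\|$ exceeds any given number.
Doing so successively for the numbers $1,2,\dots$ proves (2).
\done

{\bf Remark 4}. Theorem 3 concerns robustness. It rules out the estimate
\eqref{iss} on this class of graphs, even with constants that depend on the
graph. It makes no claim about consensus in the complete absence of
disturbances.

\section{An Illustrative Example}

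This analytical example shows that the protocol of \cite{li} does not
suffice under Assumption 1, even for undirected periodic graphs.

Take three scalar agents with $A=B=C=1$ and $W=0$. Let the undirected edges
$\{1,2\}$ and $\{2,3\}$ be present alternately, each for $h$ units of time.
Under the edge-based protocol of \cite{li} with nonnegative initial weights,
the variables $\xi_i=\ee^{-t}(x_i-v_i)$ satisfy
$$\dot\xi_i=|L|\sum_jc_{ij}(t)a_{ij}(t)(\xi_j-\xi_i),\qquad
c_{ij}=c_{ji}\ge0,$$
where $L<0$ is the observer gain. Let $\xi_1(0)<\xi_2(0)<\xi_3(0)$. While an
edge is present, its two endpoints move towards their midpoint and the third
value stays fixed. The order is preserved, and $\xi_3-\xi_1$ keeps at least
half its size, whatever the weights. After $k$ such intervals, the
difference $(x_3-v_3)-(x_1-v_1)$ has therefore grown by a factor of at least
$(\ee^h/2)^k$. Thus $X$ is unbounded whenever $h>\ln2$.

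The graph satisfies Assumption 1 for every $h>0$. Take $F=-3$, $\lambda=1$,
$\mu=14$ and any distinct $\theta_i$ in \eqref{prot} and \eqref{law}.
Theorem 1 gives $X(t)\le M\ee^{-t}X(0)$. The same design works for every
$h$, with $M$ depending on $h$.

\section{Conclusion}

We have given a fully distributed adaptive protocol that synchronizes
stabilizable and detectable linear agents, from relative outputs, on every
time-varying directed graph with bounded weights and a uniform root. It
relies on distinct private numbers and on the exact exchange of six scalars.
Its gains are bounded, its decay rate is fixed at the design stage, and it
tolerates disturbances and output noise. For exponentially unstable agents,
no deterministic protocol retains this guarantee on all graphs whose root
may change between windows. Sharp bounds on the transient, and the effect of
noise in the six scalars, are left open.

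\end{document}
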